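# On What Weak Duality Forces in Nondifferentiable Higher-Order Symmetric Multiobjective Programming Involving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Weak duality for higher-order symmetric programs is usually derived from generalized convexity. We study the reverse direction for the Mond–Weir and Wolfe pairs of Yang, Yang and Yip (*J. Oper. Res. Soc. China* 1, 2013). Fix the weights, let the kernels vanish to first order, and assume that the weighted objectives satisfy weak duality. If the weighted game is coercive and has at most countably many stationary points, then it has a global saddle point. If, in addition, the objectives grow superlinearly and the kernels are exact Taylor remainders, then at some saddle point each individual objective lies above its tangent plane in the first variable and below it in the second. Countability cannot be dropped, even for $C^\infty$ data. For $C^3$ problems without cone constraints or support functions, it can be replaced by nonsingularity of the Hessians of the kernels.

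**Keywords** Multiobjective programming · Higher-order symmetric duality · Weak duality · Minimax theorems · Hidden convexity · Nondifferentiability

## 1 Introduction

Dantzig, Eisenberg and Cottle [7] associated a symmetric pair of programs with a convex–concave function, and proved strong duality under a definiteness condition on its Hessian. Bazaraa and Goode [3] introduced cone constraints. Higher-order duals go back to Mangasarian [13]. Chen [6] and Agarwal et al. [2] studied nondifferentiable multiobjective symmetric pairs of higher order, and Lee and Kim [12] treated Mond–Weir and Wolfe pairs over cones. In these works, weak duality comes from some form of convexity.

Yang, Yang and Yip [19] replaced a hypothesis of [12] on an unknown multiplier by hypotheses on the data; see [8] for a later refinement of a related theorem. Their models give every objective its own higher-order parameter, and their Hessian condition concerns the kernels rather than the objectives. This suggests the following question. *If such a pair satisfies weak duality, for whatever reason, how much convex–concave structure must the objectives have?*

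We fix the weights and assume weak duality for the weighted objectives, with kernels that vanish to first order. The weighted game is assumed to be coercive.

- If the game has at most countably many stationary points, it has a global saddle point (Theorem 3.1).
- If also the objectives are superlinear and the kernels are exact, the separate parameters force each objective to be supported by its tangent planes at a saddle point (Theorem 3.2).
- For $C^3$ problems without cone constraints or support functions, nonsingular Hessians of the primal and dual kernels replace countability. They also force the definiteness condition of [7] (Theorem 3.3).

Section 4 treats the Wolfe pair, and Section 5 shows the limits of these results.

The closest earlier question is that of Martin [14], who characterized weak Wolfe duality for a scalar program by a relaxed form of invexity; see also [4]. Standard routes to a saddle point ask for convex level sets [17], contractible best-response sets [9], connectedness properties of level sets [10], or two-sided Polyak–Łojasiewicz inequalities [18]. They need no countability assumption. In our setting, however, the sections of the game may have non-global stationary points, disconnected level sets and disconnected best-response sets (Example 5.2).

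Our proofs combine the proximal gradient flow [1] with a deformation and fixed point argument, in the manner of linking theorems [15]. Step 1 of Theorem 3.3 uses Łojasiewicz's estimate for the length of a gradient trajectory. That theorem is related to the rigidity of smooth Polyak–Łojasiewicz functions [5, 16], but its inequality refers to a level that is not known beforehand to be extremal. None of the duality theorems of [12, 19] is used.

## 2 Notations and Preliminaries

Let $Q_1\subseteq\mathbb R^n$ and $Q_2\subseteq\mathbb R^m$ be closed convex cones, with positive polar cones $Q_1^*$ and $Q_2^*$. For $i=1,\dots,l$, let $C_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$ be nonempty compact convex sets, and let $f_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ have a locally Lipschitz gradient. We write $s(\cdot|C)$ for the support function of $C$ and $N_X$ for the normal cone of a convex set $X$.

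Let $K\supseteq\mathbb R^l_+$ be a closed convex cone and $e=(1,\dots,1)^T$. Fix $\lambda\in\operatorname{int}K^*$ with $\lambda^Te=1$. Then every $\lambda_i$ is positive. Put
$$F=\sum_i\lambda_if_i,\qquad \Phi(x,y)=F(x,y)+\sum_i\lambda_i[s(x|C_i)-s(y|D_i)].$$
We call $\Phi$ the *weighted game*. A point $(\bar x,\bar y)\in Q_1\times Q_2$ is a *saddle point* if
$$\Phi(\bar x,y)\le\Phi(\bar x,\bar y)\le\Phi(x,\bar y)\quad\text{for all }(x,y)\in Q_1\times Q_2 .$$

**Definition 2.1** Let $X$ be closed and convex, $L_0$ differentiable, and $\sigma$ finite and convex. A point $\xi\in X$ is *stationary* for $L_0+\sigma$ on $X$ if $0\in\nabla L_0(\xi)+\partial\sigma(\xi)+N_X(\xi)$.

Let $\Sigma_1$ consist of the points $(x,y)\in Q_1\times Q_2$ such that $x$ is stationary for $\Phi(\cdot,y)$ on $Q_1$. Let $\Sigma_2$ consist of those such that $y$ is stationary for $-\Phi(x,\cdot)$ on $Q_2$. The closed set $Z=\Sigma_1\cap\Sigma_2$ is the set of *stationary points of the game*. It contains every saddle point.

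**Definition 2.2** The game is *coercive* if $\Phi\to+\infty$ as $|x|\to\infty$ in $Q_1$, and $\Phi\to-\infty$ as $|y|\to\infty$ in $Q_2$. The objectives are *superlinear* if, for each $i$, $f_i/|x|\to+\infty$ as $|x|\to\infty$, and $f_i/|y|\to-\infty$ as $|y|\to\infty$. Each limit is required to be uniform on bounded sets of the other variable.

Superlinear objectives give a coercive game.

**Lemma 2.1** *Let $X$ be closed and convex and $H$ compact, both in Euclidean spaces. Let $L(\xi,\eta)=L_0(\xi,\eta)+\sigma(\xi)+\tau(\eta)$, where $\nabla L_0$ is locally Lipschitz, $\sigma$ is finite and convex, and $\tau$ is continuous. Suppose that $L$ has compact sublevel sets in $X\times H$, and that $L(\xi,\eta)\le c$ whenever $\xi$ is stationary for $L(\cdot,\eta)$ on $X$. Then there is a continuous map $(t,\xi,\eta)\mapsto\vartheta_t(\xi,\eta)\in X$, defined for $t\ge0$, with $\vartheta_0(\xi,\eta)=\xi$ and the following properties.*

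(i) *$L(\vartheta_t(\xi,\eta),\eta)$ is nonincreasing in $t$, and stationary points are fixed.*

(ii) *For all $M$ and $\varepsilon>0$ there is $t_0$ such that $L(\xi,\eta)\le M$ and $t\ge t_0$ imply $L(\vartheta_t(\xi,\eta),\eta)\le c+\varepsilon$.*

(iii) *Let $t_k\to\infty$, let $L(\xi_k,\eta_k)$ be bounded above, and let $(\vartheta_{t_k}(\xi_k,\eta_k),\eta_k)\to(\xi,\eta)$. Then $L(\xi,\eta)\le c$, and equality implies that $\xi$ is stationary.*

*Proof* Define $d=d(\xi,\eta)$ by
$$\xi+d=\operatorname*{argmin}_{\zeta\in X}\Big\{\nabla_\xi L_0(\xi,\eta)^T(\zeta-\xi)+\sigma(\zeta)+\tfrac12|\zeta-\xi|^2\Big\}.$$
Proximal maps are nonexpansive, so $d$ is locally Lipschitz. It vanishes exactly at the stationary points. For $\xi\in X$, the optimality condition gives
$$\nabla_\xi L_0^Td+\sigma(\xi+d)-\sigma(\xi)\le-|d|^2 .$$
Let $\vartheta_t$ be the flow of $\dot\xi=d(\xi,\eta)$. The formula $\xi(t)=e^{-t}\xi(0)+\int_0^te^{s-t}(\xi+d)(s)\,ds$ shows that it preserves $X$. By convexity of $\sigma$, we have $dL/dt\le-|d|^2$ almost everywhere. Thus trajectories stay bounded and exist for all $t\ge0$, and (i) holds.

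On the compact set $\{c+\varepsilon\le L\le M\}$, the function $|d|$ is bounded away from zero. This proves (ii).

For (iii), pass to a subsequence with $\vartheta_{t_k-1}(\xi_k,\eta_k)\to\xi'$. By (ii), $L(\xi',\eta)\le c$. Since $\xi=\vartheta_1(\xi',\eta)$, we get
$$L(\xi,\eta)\le c-\int_0^1|d(\vartheta_t(\xi',\eta),\eta)|^2\,dt,$$
which gives both assertions. □

We next allow each objective to be evaluated at its own point. For $b=(b_1,\dots,b_l)\in(\mathbb R^n)^l$, put
$$\Psi(x,b,y)=\sum_i\lambda_i[f_i(x+b_i,y)+s(x|C_i)-s(y|D_i)].$$
Thus $\Psi(x,0,y)=\Phi(x,y)$. A point $x\in Q_1$ is stationary for $\Psi(\cdot,b,y)$ on $Q_1$ if and only if there are $\omega_i\in C_i$ with
$$x^T\omega_i=s(x|C_i),\qquad \sum_i\lambda_i[\nabla_xf_i(x+b_i,y)+\omega_i]\in Q_1^*\cap x^\perp .\tag{2.1}$$

**Lemma 2.2** *Let $V$ be a linear subspace of $(\mathbb R^n)^l$. Assume either that $V=\{0\}$ and the game is coercive, or that the objectives are superlinear. Suppose that $Z$ is at most countable, that $\Phi\ge c$ on $\Sigma_2$, and that*
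$$\Psi(x,b,y)-b^T\nabla_b\Psi(x,b,y)\le c\tag{2.2}$$
*whenever $b\in V$, $y\in Q_2$ and $x$ is stationary for $\Psi(\cdot,b,y)$ on $Q_1$. Then there exist $\bar y\in Q_2$ and $\bar a\in V$ such that*
$$\Psi(x,b,\bar y)\ge c+\bar a^Tb\quad\text{for all }x\in Q_1,\ b\in V.\tag{2.3}$$

*Proof* In both cases, $\Psi$ has the two coercivity properties uniformly for bounded $b\in V$. Taking $b=0$ in (2.2) shows that $\Phi=c$ on $Z$. Write $V_R=\{b\in V:|b|\le R\}$. Fix $R\ge1$ and put
$$X=Q_1\times V_R,\qquad \xi=(x,b),\qquad \eta=(y,a)\in Q_2\times V,\qquad L(\xi,\eta)=\Psi(x,b,y)-a^Tb .$$
If $\xi$ is stationary for $L(\cdot,\eta)$ on $X$, then $x$ is stationary for $\Psi(\cdot,b,y)$. Also $(\nabla_b\Psi-a)^Tb\le0$, because $0\in V_R$. Hence $L(\xi,\eta)\le c$ by (2.2). So Lemma 2.1 applies to $L$ on every compact set of parameters $\eta$.

We claim that some $\eta$ satisfies $L(\cdot,\eta)\ge c$ on $X$. Suppose that none does.

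*Step 1: an initial response.* Choose $R_0>0$ such that
$$\Psi(0,b,y)<c-1\quad\text{for } b\in V_R,\ y\in Q_2,\ |y|\ge R_0 .$$
Since $Z$ is countable, we may also require that $|y|\ne R_0$ for all $(x,y)\in Z$. Let $a(x,y)$ be the orthogonal projection of $\nabla_b\Psi(x,0,y)$ onto $V$, and put
$$T=\{(y,a(x,y)):(x,y)\in Z,\ |y|\le R_0\}.$$
This set is countable. It is compact because $\Phi=c$ on $Z$ and $\Phi$ is coercive.

Let $\mu$ be the minimum of $\Psi$ over $\xi\in X$ and $y\in Q_2$ with $|y|\le R_0+1$. Choose $\rho>0$ so large that $|a|<\rho$ on $T$ and
$$\Psi(0,b,y)-R\rho<\mu\quad\text{for } b\in V_R,\ y\in Q_2,\ |y|\le R_0+1.\tag{2.4}$$

Each $\eta\in T$ has a neighborhood on which $L(\xi,\cdot)<c$ for one fixed $\xi\in X$. As $T$ is countable, this neighborhood can be taken to be a ball whose boundary misses $T$. Hence $T$ splits into finitely many disjoint compact sets $T_j$, with points $\xi_j\in X$ such that $L(\xi_j,\cdot)<c$ on $T_j$.

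Take continuous functions $\theta_j$ with values in $[0,1]$, equal to $1$ on $T_j$, and having disjoint supports in $\{|y|<R_0,\ |a|<\rho\}$. On $Q_2\times V_\rho$ define
$$\xi^0(\eta)=\Big(1-\sum_j\theta_j(\eta)\Big)(0,Ra/\rho)+\sum_j\theta_j(\eta)\,\xi_j\in X .$$
Then
$$L(\xi^0(\eta),\eta)<\begin{cases}c&\text{if }\eta\in T,\\ c-1&\text{if }|y|\ge R_0,\\ \mu&\text{if }|a|=\rho,\ |y|\le R_0+1.\end{cases}\tag{2.5}$$

*Step 2: a fixed point.* Let $\theta(y)\in[0,1]$ be continuous, equal to $1$ for $|y|\le R_0$ and to $0$ for $|y|\ge R_0+1$. For $t>0$ put
$$\xi^t(\eta)=(x^t(\eta),b^t(\eta))=\vartheta_{t\theta(y)}(\xi^0(\eta),\eta).$$
By Lemma 2.1(i), the bounds (2.5) also hold for $\xi^t$. Moreover, all $x^t(\eta)$ lie in a compact set $X_0\subset Q_1$ that does not depend on $t$.

Apply Lemma 2.1 to $-\Phi$, with variable $y\in Q_2$, parameter $x\in X_0$ and level $-c$. Let $Y^t(x)$ be the point reached at time $t$ from $y=0$. Since $\Phi(x,Y^t(x))\ge\Phi(x,0)$, all these points lie in a compact convex set $Y_0\subset Q_2$ that does not depend on $t$.

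Let $\Pi$ be the nearest-point projection onto $V_\rho$. By Brouwer's theorem, the map
$$(y,a)\longmapsto\big(Y^t(x^t(y,a)),\ \Pi(a-b^t(y,a))\big)$$
has a fixed point $\eta_t=(y_t,a_t)$ in $Y_0\times V_\rho$. Write $\xi^t(\eta_t)=(x_t,b_t)$.

Suppose that $|a_t|=\rho$. Then $b_t=-\kappa a_t$ for some $\kappa\ge0$. If $|y_t|\ge R_0+1$, this contradicts $b_t=Ra_t/\rho$. Otherwise,
$$L(\xi^t(\eta_t),\eta_t)=\Psi(x_t,b_t,y_t)+\kappa\rho^2\ge\mu,$$
which contradicts (2.5). Therefore $|a_t|<\rho$. It follows that $b_t=0$ and $L(\xi^t(\eta_t),\eta_t)=\Phi(x_t,y_t)$.

*Step 3: passage to the limit.* Let $t\to\infty$ along a sequence for which $(x_t,y_t,a_t)\to(x,y,a)$. Lemma 2.1(iii), applied to $-\Phi$, gives $\Phi(x,y)\ge c$. By (2.5), $|y_t|<R_0$ for large $t$, so $\theta(y_t)=1$. Lemma 2.1(iii), applied to $L$, now gives $\Phi(x,y)\le c$.

Equality thus holds in both applications. Hence $(x,y)\in\Sigma_2$, and $(x,0)$ is stationary for $L(\cdot,(y,a))$. This means that $(x,y)\in Z$ and $a=a(x,y)$, so $\eta=(y,a)\in T$. But then
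$$c=\lim L(\xi^t(\eta_t),\eta_t)\le\lim L(\xi^0(\eta_t),\eta_t)=L(\xi^0(\eta),\eta)<c .$$
This contradiction proves the claim.

For each $R\ge1$ we have obtained $(y_R,a_R)$ satisfying (2.3) for $b\in V_R$. The points $y_R$ are bounded, because $\Phi(0,y_R)\ge c$. The points $a_R$ are bounded, because $a_R^Tb\le\Psi(0,b,y_R)-c$ for $b\in V_1$. Any cluster point as $R\to\infty$ satisfies (2.3). □

## 3 Mond–Weir Type Higher-Order Symmetric Duality

Let the kernels $h_i(x,y,p_i)$ and $g_i(u,v,r_i)$ be differentiable in $p_i\in\mathbb R^m$ and $r_i\in\mathbb R^n$, respectively. Put
$$\begin{aligned}
P_i&=f_i(x,y)+s(x|C_i)-y^Tz_i+h_i-p_i^T\nabla_{p_i}h_i,& A&=\sum_i\lambda_i[\nabla_yf_i(x,y)-z_i+\nabla_{p_i}h_i],\\
G_i&=f_i(u,v)-s(v|D_i)+u^T\omega_i+g_i-r_i^T\nabla_{r_i}g_i,& B&=\sum_i\lambda_i[\nabla_xf_i(u,v)+\omega_i+\nabla_{r_i}g_i].
\end{aligned}$$
With $\lambda$ fixed, the Mond–Weir pair of [12, 19] is as follows.

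**(MHNP)** Minimize $P=(P_1,\dots,P_l)$ subject to $-A\in Q_2^*$, $\ y^TA\ge0$, $\ x\in Q_1$, $\ z_i\in D_i$.

**(MHND)** Maximize $G=(G_1,\dots,G_l)$ subject to $B\in Q_1^*$, $\ u^TB\le0$, $\ v\in Q_2$, $\ \omega_i\in C_i$.

Interchanging the two variables and replacing $(f_i,h_i,g_i)$ by $(-f_i,-g_i,-h_i)$ interchanges the two programs, up to sign. This is what "by symmetry" means below.

**Definition 3.1** The pair satisfies *weighted weak duality* if $\lambda^TP\ge\lambda^TG$ for all feasible points of the two programs.

This implies the vector relation $G-P\notin\operatorname{int}K$, and is equivalent to it when $l=1$. Our results assume the weighted form.

**Definition 3.2** The kernels are *normalized* if $h_i$ and $\nabla_{p_i}h_i$ vanish at $p_i=0$, and $g_i$ and $\nabla_{r_i}g_i$ vanish at $r_i=0$. They are *exact* if
$$\begin{aligned}
h_i(x,y,p_i)&=f_i(x,y+p_i)-f_i(x,y)-p_i^T\nabla_yf_i(x,y),\\
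g_i(u,v,r_i)&=f_i(u+r_i,v)-f_i(u,v)-r_i^T\nabla_xf_i(u,v).
\end{aligned}$$

Normalization is condition (I) of [19, Theorem 3.1], imposed at every point. Exact kernels are normalized. For polynomial objectives, they are the Taylor kernels of any order not less than the degree.

**Theorem 3.1** (Saddle Point) *Let the kernels be normalized, and suppose that the following conditions hold.*

(I) *The pair satisfies weighted weak duality.*

(II) *The game is coercive.*

(III) *The set $Z$ is at most countable.*

*Then $\Phi$ has a saddle point $(\bar x,\bar y)$, and*
$$\min_{x\in Q_1}\max_{y\in Q_2}\Phi=\max_{y\in Q_2}\min_{x\in Q_1}\Phi=\min\lambda^TP=\max\lambda^TG .$$

*Proof* Take a point of $\Sigma_1$, the vectors $\omega_i$ given by (2.1) with $b=0$, and $r_i=0$. This is a feasible point of (MHND) with $\lambda^TG=\Phi$. By symmetry, each point of $\Sigma_2$ gives a feasible point of (MHNP) with $\lambda^TP=\Phi$. Both sets are nonempty by (II). Hence $c=\inf\lambda^TP$ is finite by (I), and
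$$\Phi\le c\ \text{ on }\Sigma_1,\qquad\Phi\ge c\ \text{ on }\Sigma_2 .\tag{3.1}$$
Lemma 2.2 with $V=\{0\}$ gives $\bar y\in Q_2$ with $\Phi(\cdot,\bar y)\ge c$ on $Q_1$. By symmetry, there is $\bar x\in Q_1$ with $\Phi(\bar x,\cdot)\le c$ on $Q_2$. Thus $(\bar x,\bar y)$ is a saddle point with value $c$. It lies in $Z$, so both weighted programs attain $c$. □

The next theorem uses the fact that the objectives have separate parameters.

**Theorem 3.2** (Supporting Planes) *Let the kernels be exact and the objectives superlinear, and suppose that* (I) *and* (III) *hold. Then there is a saddle point $(\bar x,\bar y)$ such that, for every $i$ and all $x\in\mathbb R^n$, $y\in\mathbb R^m$,*
$$\begin{aligned}
f_i(x,\bar y)&\ge f_i(\bar x,\bar y)+\nabla_xf_i(\bar x,\bar y)^T(x-\bar x),\\
f_i(\bar x,y)&\le f_i(\bar x,\bar y)+\nabla_yf_i(\bar x,\bar y)^T(y-\bar y).
\end{aligned}\tag{3.2}$$

*Proof* Let $c=\inf\lambda^TP$. Suppose that $y\in Q_2$ and that $x$ is stationary for $\Psi(\cdot,b,y)$. Take $\omega_i$ from (2.1), and put $(u,v)=(x,y)$ and $r_i=b_i$. Exactness gives
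$$\nabla_xf_i(u,v)+\nabla_{r_i}g_i=\nabla_xf_i(x+b_i,y).$$
By (2.1), this point is feasible for (MHND), with $u^TB=0$. Its objectives are
$$G_i=f_i(x+b_i,y)-b_i^T\nabla_xf_i(x+b_i,y)+s(x|C_i)-s(y|D_i).$$
Therefore $\Psi-b^T\nabla_b\Psi=\lambda^TG\le c$, and (2.2) holds with $V=(\mathbb R^n)^l$.

Let $(\bar y,\bar a)$ be given by Lemma 2.2, and let $\bar x$ be given by its symmetric counterpart. Setting the shifts equal to zero shows that $(\bar x,\bar y)$ is a saddle point with value $c$. Now put $x=\bar x$ in (2.3), and let only $b_i$ be nonzero. We obtain
$$\lambda_i[f_i(\bar x+b_i,\bar y)-f_i(\bar x,\bar y)]\ge\bar a_i^Tb_i\quad\text{for all }b_i\in\mathbb R^n .$$
Differentiability forces $\bar a_i=\lambda_i\nabla_xf_i(\bar x,\bar y)$, which proves the first inequality in (3.2). The second follows by symmetry. □

Thus $f_i(\cdot,\bar y)$ agrees with its convex envelope at $\bar x$, and $f_i(\bar x,\cdot)$ agrees with its concave envelope at $\bar y$. In the setting of Theorem 3.2, every generalized convexity hypothesis that yields weighted weak duality must imply this.

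We now replace countability by the kernel condition (II) of [19, Theorem 3.1], in the case without cone constraints or support functions. The linear independence hypothesis of that theorem cannot hold in this case, since feasibility means $A=0$.

**Theorem 3.3** (Nonsingular Kernels) *Let $Q_1=\mathbb R^n$, $Q_2=\mathbb R^m$ and $C_i=D_i=\{0\}$, so that $\Phi=F$. Let each $f_i$ be $C^3$, and let the kernels be normalized and $C^2$. Suppose that* (I) *and* (II) *of Theorem 3.1 hold. Put*
$$c=\inf\lambda^TP,\qquad S=\{(x,y):\nabla_yF(x,y)=0,\ F(x,y)=c\},$$
*and assume that every $\nabla_{p_ip_i}h_i(x,y,0)$ is nonsingular on $S$. Then $S\ne\emptyset$, and the following hold at each $(x,y)\in S$.*

(i) *$\nabla_{yy}F(x,y)$ is negative definite, and $y$ is the unique maximizer of $F(x,\cdot)$.*

(ii) *If $\nabla_{p_ip_i}h_i(x,y,0)=\nabla_{yy}f_i(x,y)$ for all $i$, then every $\nabla_{yy}f_i(x,y)$ is negative definite.*

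*Furthermore, suppose that every $\nabla_{r_ir_i}g_i(x,y,0)$ is nonsingular wherever $\nabla_xF=0$ and $F=c$. Then $Z$ is a single point, and it is the unique saddle point of $F$.*

*Proof* The inequalities (3.1) do not use countability, and they give $Z\subseteq S$. If $Z$ were empty, Theorem 3.1 would produce a point of $Z$. Hence $S\neq\emptyset$.

*Step 1: the structure of $F$ near $S$.* Fix $w_0=(x_0,y_0)\in S$. For $(x,y)$ near $w_0$, the implicit function theorem gives $p_1$ with
$$\lambda_1\nabla_{p_1}h_1(x,y,p_1)=-\nabla_yF(x,y),\qquad |p_1|=O(|\nabla_yF|).$$
With the other $p_i$ equal to zero, this point is primal feasible. Since $h_1-p_1^T\nabla_{p_1}h_1=O(|p_1|^2)$, there is $\kappa>0$ such that
$$c-F\le\kappa|\nabla_yF|^2\quad\text{near }w_0.\tag{3.3}$$

Let $E$ be the negative eigenspace of $\nabla_{yy}F(w_0)$, and let $\nu=\dim E$. Write $y=y_0+y'+y''$ with $y'\in E^\perp$ and $y''\in E$. Near $w_0$, the equation $\nabla_{y''}F=0$ defines a $C^2$ graph $\Gamma$ over $(x,y')$. Let $\hat F(x,y')$ be the value of $F$ on $\Gamma$. Then $\nabla_{y'y'}\hat F(x_0,0)$ is positive semidefinite, and (3.3) gives $c-\hat F\le\kappa|\nabla_{y'}\hat F|^2$.

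Fix a small $\delta>0$. By Taylor's formula and continuity,
$$\hat F(x,y')>c-\delta^2/(4\kappa)\quad\text{for } |y'|\le2\delta\text{ and } x \text{ near } x_0 .$$
Suppose that $\hat F(x,y')<c$ for such an $x$ and some $|y'|<\delta$. Follow the steepest descent curve of $\hat F(x,\cdot)$ at unit speed. Along it, $(c-\hat F)^{1/2}$ increases at a rate of at least $1/(2\sqrt\kappa)$. After length $\delta$, this contradicts the last bound. Hence
$$F\ge c\quad\text{on }\Gamma\text{ near }w_0.\tag{3.4}$$

It follows that, near $w_0$, the set $S$ equals $\Gamma\cap\{F=c\}$ and consists of minimizers of $\hat F$. At these points $\nabla_{y'y'}\hat F$ is positive semidefinite. This matrix is the Schur complement of the negative definite block $\nabla_{y''y''}F$. So $\nabla_{yy}F$ has exactly $\nu$ negative eigenvalues there. Consequently, the set $S_\nu$ of points of $S$ with exactly $\nu$ negative eigenvalues is open and closed in $S$.

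*Step 2: a manifold through $S_\nu$.* For $w$ near $S_\nu$, let $E(w)$ be the spectral subspace of the $\nu$ lowest eigenvalues of $\nabla_{yy}F(w)$. These eigenvalues are separated from the others, so $E(w)$ is a $C^1$ function of $w$. For an open neighborhood $O$ of $S_\nu$, put
$$M=\{w\in O:\nabla_yF(w)\perp E(w)\}.$$
At each $w_0\in S_\nu$, the defining equation has an invertible derivative along $\{0\}\times E(w_0)$. So, for $O$ small enough, $M$ is a closed $C^1$ submanifold of $O$ of codimension $\nu$, transversal to these directions.

Let $w\in M$ be near $w_0\in S_\nu$. By transversality, the affine space $w+(\{0\}\times E(w))$ meets $\Gamma$ at a point $w'$ near $w_0$. On this affine space, $F$ is strictly concave near $w_0$ and has a critical point at $w$. By (3.4), $F(w)\ge F(w')\ge c$, and $F(w)=c$ only if $w=w'\in S$. Shrinking $O$, we obtain
$$F>c\quad\text{on }M\setminus S_\nu.\tag{3.5}$$

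*Step 3: $\nu=m$.* Suppose that $w_0\in S_\nu$ with $\nu<m$. We first construct a continuous map of the $\nu$-sphere that passes once through $w_0$, transversally to $M$, and otherwise lies in $\{F<c\}$. For $\nu=0$, take $w_0$ together with any point where $F<c$.

For $\nu\ge1$, take a small disc centered at $w_0$ in $w_0+(\{0\}\times E(w_0))$. On this disc, $F<c$ except at $w_0$. The function $F(x_0,\cdot)$ tends to $-\infty$, and by (3.1) it has no critical value below $c$. Its unit-speed descent flow therefore moves the boundary of the disc, within $\{F<c\}$, to the exterior of any given ball in the slice $x=x_0$. For a large ball, this exterior lies in $\{F<c\}$. The boundary can be contracted there, because $\nu-1\le m-2$. Gluing this contraction to the disc gives the required sphere.

Extend the map of the sphere to a map of the $(\nu+1)$-ball into $\mathbb R^{n+m}$, and deform it by
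$$\dot x=-\min\{1,(F-c)_+\}\nabla_xF,\qquad\dot y=0 .$$
The sphere stays fixed. By coercivity, the image of the ball stays in a compact set $W$. By (3.1), as in Lemma 2.1(ii), for each $\varepsilon>0$ the image eventually lies in $\{F<c+\varepsilon\}$.

Choose a bounded open set $O'\supset S_\nu\cap W$ with closure in $O$. By (3.5), there is $\varepsilon>0$ such that $F\ge c+\varepsilon$ on the compact set $M\cap\partial O'\cap W$. Thus the sphere is null-homotopic in the open set
$$\Omega=\mathbb R^{n+m}\setminus(M\cap\partial O').$$
Now $M\cap O'$ is a closed submanifold of $\Omega$ of codimension $\nu$, and the sphere meets it exactly once, transversally. This contradicts the homotopy invariance of intersection numbers modulo $2$ [11]. Hence $\nabla_{yy}F$ is negative definite on $S$.

*Step 4: the remaining assertions.* Let $(x,y)\in S$. There are $\varepsilon>0$ and a small closed ball about $y$ such that $F(x,\cdot)<c$ on the ball except at $y$, and $F(x,\cdot)<c-\varepsilon$ on its boundary. Suppose that $F(x,y_1)\ge c$ for some $y_1\ne y$. Apply the flow of Lemma 2.1 for $-F(x,\cdot)$ to the segment $[y,y_1]$. The point $y$ stays fixed, and the other endpoint stays outside the ball. Yet the whole path eventually lies in $\{F(x,\cdot)\ge c-\varepsilon\}$, which is impossible. This proves (i).

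For (ii), write $H_i=\nabla_{yy}f_i(x,y)$, $H=\sum_i\lambda_iH_i$ and $\mathcal Q(q)=\sum_i\lambda_iq_i^TH_iq_i$. At the fixed point $(x,y)$, the feasible parameters $p$ form a manifold near $0$, with tangent space $\{q:\sum_i\lambda_iH_iq_i=0\}$. On this manifold,
$$c\le\lambda^TP=c-\tfrac12\mathcal Q(p)+o(|p|^2).$$
Hence $\mathcal Q\le0$ on the tangent space. An arbitrary $q$ can be written as $(\beta,\dots,\beta)+q'$, where $\beta=H^{-1}\sum_i\lambda_iH_iq_i$ and $q'$ is tangent. Then $\mathcal Q(q)=\beta^TH\beta+\mathcal Q(q')\le0$. So each $H_i$ is negative semidefinite, and it is nonsingular by assumption.

Finally, suppose that the dual kernels are nonsingular as stated. By (i) and its symmetric counterpart, every point of $Z$ is a saddle point with unique best responses. If $(x,y)$ and $(x_1,y_1)$ are saddle points, then so is $(x,y_1)$. Hence $y_1=y$ and $x_1=x$. □

## 4 Wolfe Type Higher-Order Symmetric Duality

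With the same notation and the same fixed $\lambda$, the Wolfe pair is as follows.

**(WHNP)** Minimize $P-(y^TA)e$ subject to $-A\in Q_2^*$, $\ x\in Q_1$, $\ z_i\in D_i$.

**(WHND)** Maximize $G-(u^TB)e$ subject to $B\in Q_1^*$, $\ v\in Q_2$, $\ \omega_i\in C_i$.

Weighted weak duality now refers to these objective vectors.

**Theorem 4.1** *Theorems 3.1–3.3 remain valid with the Wolfe pair and its objective vectors in place of the Mond–Weir pair.*

*Proof* Every primal point used in their proofs satisfies $y^TA=0$, and every dual point satisfies $u^TB=0$. Such points are feasible for the Wolfe pair and have the same objective vectors there. □

For the Wolfe pair, the weighted sum has supporting planes even when the kernels are not exact.

**Theorem 4.2** (Supporting Planes) *Let the kernels be normalized, the objectives superlinear, and $Z$ at most countable. If the Wolfe pair satisfies weighted weak duality, then there is a saddle point at which* (3.2) *holds with $F$ in place of $f_i$.*

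*Proof* Let $c$ be the weighted optimal value of (WHNP), and let $V=\{(\beta,\dots,\beta):\beta\in\mathbb R^n\}$. Suppose that $b=(\beta,\dots,\beta)$, $y\in Q_2$, and $x$ is stationary for $\Psi(\cdot,b,y)$. Take $\omega_i$ from (2.1), and put $u=x+\beta$, $v=y$ and $r_i=0$. This point is feasible for (WHND). By (2.1),
$$x^T\nabla_xF(u,y)=-\sum_i\lambda_is(x|C_i).$$
Its weighted objective value is therefore
$$F(u,y)-u^T\nabla_xF(u,y)-\sum_i\lambda_is(y|D_i)=\Psi(x,b,y)-b^T\nabla_b\Psi(x,b,y).$$
Hence (2.2) holds on $V$. As in Theorem 3.2, Lemma 2.2 and its symmetric counterpart give a saddle point with
$$F(\bar x+\beta,\bar y)-F(\bar x,\bar y)\ge\Big(\sum_i\bar a_i\Big)^T\beta\quad\text{for all }\beta\in\mathbb R^n .$$
Differentiability gives $\sum_i\bar a_i=\nabla_xF(\bar x,\bar y)$. The inequality in $y$ follows by symmetry. □

## 5 Examples

In all examples, $n=m=1$, $K=\mathbb R^l_+$, $C_i=D_i=\{0\}$, and the objectives are superlinear. Unless stated otherwise, $Q_1=Q_2=\mathbb R$, so that the two types of pair coincide.

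**Example 5.1** (Countability cannot be dropped) Let $\psi:\mathbb R\to[-1,1]$ be smooth, with $\psi(x)=\pm1$ for $\pm x\ge1$. Let $U$ be smooth and superlinear, with $U=0$ on $[-1,1]$ and $xU'(x)>0$ for $|x|>1$. Take $l=1$, exact kernels, and
$$f(x,y)=U(x)-(y-\psi(x))^2 .$$
Every primal value has the form $U(x)\ge0$. The equation $\nabla_xf=0$ forces $|x|\le1$, so every dual value is at most $0$. Thus weak duality holds. However,
$$\min_x\max_yf=0,\qquad\max_y\min_xf=\max_y\big[-(1+|y|)^2\big]=-1 .$$
Here $Z$ is the arc $\{(x,\psi(x)):|x|\le1\}$. Since $h=-p^2$, nonsingularity of the primal kernel alone does not give a saddle point.

Now take $U(x)=\operatorname{dist}(x,[-1,1])^2$, $h=-p^2$ and $g=r^2$. The dual values are $f-\frac14(\nabla_xf)^2\le0$, and the gap is unchanged. So a locally Lipschitz gradient is not enough in Theorem 3.3.

**Example 5.2** (Invexity is not forced) For any $l$ and $\lambda$, take exact kernels and
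$$f_1=\dots=f_l=f=(x^2-y^2)(x^2+y^2)^2 .$$
We have
$$\nabla_xf=2x(3x^2-y^2)(x^2+y^2),\qquad f-x\nabla_xf=-5x^6-3x^4y^2+x^2y^4-y^6\le0 .$$
At a dual feasible point, put $w_i=u+r_i$. Then $\sum_i\lambda_i\nabla_xf(w_i,v)=0$, and so
$$\lambda^TG=\sum_i\lambda_i[f(w_i,v)-w_i\nabla_xf(w_i,v)]\le0 .$$
Since $f(y,x)=-f(x,y)$, we also have $\lambda^TP\ge0$ and $Z=\{(0,0)\}$. All hypotheses of Theorem 3.2 hold.

For every $y\ne0$, the function $f(\cdot,y)$ has a strict local maximum at $0$ and two global minimizers, $\pm y/\sqrt3$. It is neither quasiconvex nor invex. In particular, (3.2) cannot be strengthened to convexity–concavity near the saddle point.

**Example 5.3** (Separate parameters are essential) Take exact kernels, $\lambda=(\frac12,\frac12)$, and
$$f_1=x^4+3x^2-y^2,\qquad f_2=x^4-x^2-y^2 .$$
Then $F=x^4+x^2-y^2$ and $Z=\{(0,0)\}$. If we impose $p_1=p_2$ and $r_1=r_2$, the primal values are $F(x,0)\ge0$ and the dual values are $F(0,v)\le0$. So weighted weak duality holds with common parameters, although $f_2$ violates (3.2). By Theorem 3.2, it fails with separate parameters, even though $F$ is strongly convex–concave.

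**Example 5.4** (Theorem 4.2 fails for the Mond–Weir pair) Take $l=1$, $Q_1=\mathbb R_+$, zero kernels, and
$$f=x^4-x^2+2x-y^2 .$$
Then $\nabla_xf=2(x+1)(2x^2-2x+1)$ and $Z=\{(0,0)\}$. Primal feasibility gives $x\ge0$ and $y=0$, so $f\ge0$. Feasibility in (MHND) gives $-1\le u\le0$, so $f\le0$. Weak duality holds, but $f(x,0)<2x$ for $0<|x|<1$.

We do not know whether countability can be removed from Theorems 3.1 and 3.2 when the objectives are polynomials.

## References

[1] Abbas, B., Attouch, H.: Dynamical systems and forward–backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator. Optimization **64**, 2223–2252 (2015)

[2] Agarwal, R.P., Ahmad, I., Gupta, S.K.: A note on higher order nondifferentiable symmetric duality in multiobjective programming. Appl. Math. Lett. **24** (2011)

[3] Bazaraa, M.S., Goode, J.J.: On symmetric duality in nonlinear programming. Oper. Res. **21**, 1–9 (1973)

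[4] Ben-Israel, A., Mond, B.: What is invexity? J. Austral. Math. Soc. Ser. B **28**, 1–9 (1986)

[5] Boumal, N., Criscitiello, C., Rebjock, Q.: Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972 (2026)

[6] Chen, X.: Higher order symmetric duality in non-differentiable multiobjective programming problems. J. Math. Anal. Appl. **290**, 423–435 (2004)

[7] Dantzig, G.B., Eisenberg, E., Cottle, R.W.: Symmetric dual nonlinear programs. Pacific J. Math. **15**, 809–812 (1965)

[8] Debnath, I.P., Gupta, S.K., Ahmad, I.: A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs. OPSEARCH **53**, 151–156 (2016)

[9] Debreu, G.: A social equilibrium existence theorem. Proc. Natl. Acad. Sci. USA **38**, 886–893 (1952)

[10] Greco, G.H., Horvath, C.D.: A topological minimax theorem. J. Optim. Theory Appl. **113**, 513–536 (2002)

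[11] Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)

[12] Lee, Y.J., Kim, D.S.: Nondifferentiable higher order symmetric duality in multiobjective programming involving cones. J. Nonlinear Convex Anal. **13**, 599–614 (2012)

[13] Mangasarian, O.L.: Second and higher order duality in nonlinear programming. J. Math. Anal. Appl. **51**, 607–620 (1975)

[14] Martin, D.H.: The essence of invexity. J. Optim. Theory Appl. **47**, 65–76 (1985)

[15] Rabinowitz, P.H.: Minimax Methods in Critical Point Theory with Applications to Differential Equations. American Mathematical Society, Providence (1986)

[16] Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096

[17] Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)

[18] Yang, J., Kiyavash, N., He, N.: Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. Adv. Neural Inf. Process. Syst. **33** (2020)

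[19] Yang, X.M., Yang, J., Yip, T.L.: On nondifferentiable higher-order symmetric duality in multiobjective programming involving cones. J. Oper. Res. Soc. China **1** (2013)
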